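# The exact stepsize condition for a Halpern-type algorithm for proximal split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Witthayarat, Cho and Cholamjiak proved that a self-adaptive Halpern-type algorithm converges strongly on every consistent proximal split feasibility problem in Hilbert spaces if $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\liminf\rho_n(4-\rho_n)>0$. We determine all nonnegative sequences $\{\rho_n\}$ for which this conclusion holds for every such $\{\alpha_n\}$. For a prescribed pair of sequences we give necessary conditions, and we prove them sufficient unless $\{\rho_n\}$ both accumulates at $4$ and has arbitrarily long stretches with arbitrarily small sum. The conditions allow $\rho_n$ to tend to $0$, to tend to $4$, or to exceed $4$ infinitely often.

*Keywords.* Proximal split feasibility problem, strong convergence, Halpern-type algorithm, self-adaptive stepsize.

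## 1. Introduction and preliminaries

Throughout, $A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces, and $f$ and $g$ are proper, lower semicontinuous, convex functions on $H_1$ and $H_2$, respectively. The *proximal split feasibility problem* asks for a point of

$$\Omega=\arg\min f\cap A^{-1}(\arg\min g).\tag{1.1}$$

For indicator functions $f=\iota_C$ and $g=\iota_Q$, this is the split feasibility problem of Censor and Elfving [4]. Byrne's CQ algorithm [3] solves it with a stepsize depending on $\|A\|$. López et al. [8] removed that dependence by a stepsize of Polyak type, and Moudafi and Thakur [9] carried the idea over to (1.1). Strongly convergent regularized versions appear in [16].

Witthayarat, Cho and Cholamjiak [13] studied the iteration

$$x_{n+1}=\alpha_nu+(1-\alpha_n)\operatorname{prox}_{\lambda f}\Big(x_n-\rho_n\frac{\|v_n\|^2}{2\|A^*v_n\|^2}A^*v_n\Big),\tag{1.2}$$

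where $v_n=(I-\operatorname{prox}_{\lambda g})Ax_n$, $\lambda>0$ and $\alpha_n\in(0,1)$. The subtracted term is read as $0$ when $A^*v_n=0$. Their Theorem 2.1 states that $x_n\to P_\Omega u$ if $\Omega\neq\emptyset$ and

- (C1) $\alpha_n\to0$,
- (C2) $\sum_n\alpha_n=\infty$,
- (C3) $\liminf_n\rho_n(4-\rho_n)>0$.

Conditions (C1) and (C2) go back to Halpern [6]. They suffice for averaged nonexpansive maps [11], and for under-relaxed resolvents with parameters bounded away from zero [12]. Xu's regularized CQ method [15] admits prescribed vanishing steps that dominate the anchor weights, and Wittmann's theorem [14] covers reflections when $\{\alpha_n\}$ has bounded variation. These results rest on nonexpansiveness, which the self-adaptive map in (1.2) lacks in general. For iterations without an anchor, Combettes and Madariaga [5] allow random relaxations beyond reflection, and Santamaria [10] finds exact relaxation conditions for an extended Douglas–Rachford method. We know of no characterization of the parameters for (1.2).

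Call a pair $\{\alpha_n\}\subset(0,1)$, $\{\rho_n\}\subset[0,\infty)$ *admissible* if (1.2) converges strongly to $P_\Omega u$ for all spaces and data with $\Omega\ne\emptyset$ and all $\lambda,u,x_0$. We find the weakest condition on $\{\rho_n\}$ that can replace (C3) (Theorem 2.6). We also characterize the admissible pairs, apart from the exceptional case named in the abstract (Corollary 2.5). The order of the stepsizes matters: for $\alpha_n=1/(n+2)$, the periodic choice $2,4,2,4,\dots$ is admissible, but $2,4,4,2,4,4,\dots$ is not.

We use the following standard facts [1]. The map $\operatorname{prox}_{\lambda f}x=\arg\min_y\{f(y)+\|x-y\|^2/(2\lambda)\}$ and its complement are firmly nonexpansive, and its fixed points are the minimizers of $f$. If $w_m\rightharpoonup q$ and $w_m-\operatorname{prox}_{\lambda f}w_m\to0$, then $q\in\arg\min f$ (demiclosedness). Finally, if $w_m\rightharpoonup q$ and $\|w_m-q\|\to r$, then

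$$\|w_m-q'\|^2\to r^2+\|q-q'\|^2\quad\text{for every }q'.\tag{1.3}$$

Put $\omega_n=\rho_n/2$ and $\kappa_n=\max\{1,\omega_n-1\}$. Starting from $a_0=b_0=1$, define

$$a_{n+1}=\alpha_n+(1-\alpha_n)(1-\omega_n)_+a_n,\qquad b_{n+1}=\alpha_n+(1-\alpha_n)\kappa_nb_n,$$

and let $\bar a_k=\sup_{j\ge k}a_j$. Thus $0<a_n\le1\le b_n$. Also put

$$\chi_n=\inf_{k\le n<l}\Big\{|4-\rho_k|+\sum_{k<j<l}\rho_j+|4-\rho_l|\Big\}.$$

This number is small when $n$ lies between two near-reflections separated only by very short steps.

The *weight* of a set $E$ of indices is $\alpha(E)=\sum_{j\in E}\alpha_j$. Let $I_n=\{j\ge n:\alpha_n+\dots+\alpha_j\le1\}$. Under (C1) and (C2), $I_n$ is finite and $\alpha(I_n)\to1$. We call $E$ *negligible* if $\alpha(E\cap I_n)\to0$.

**Lemma 1.1.** *Assume (C1) and (C2).*

(i) *For $k<l$,*

$$\alpha([k,l))\le\bar a_k\Big(1+\sum_{k\le j<l}(\alpha_j+\omega_j)\Big).\tag{1.4}$$

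(ii) *Let $B=\sup_nb_n<\infty$. Then $\sup_n\sum_{j\in I_n}(\kappa_j-1)<\infty$; in particular, $\{\omega_n\}$ is bounded. If $s_n,t_n\ge0$ and $s_{n+1}\le((1-\alpha_n)\kappa_n)^ps_n+t_n$ with $p\in\{1,2\}$, then*

$$\limsup_ns_n\le C\limsup_n\sum_{j\in I_n}t_j,$$

*where $C$ depends only on $B$.*

*Proof.* For (i), sum the inequalities $\alpha_j\le a_{j+1}-a_j+(\alpha_j+\omega_j)a_j$.

For (ii), the identity $(1-\alpha_j)\kappa_j=(b_{j+1}/b_j)(1-\alpha_j/b_{j+1})$ gives

$$\prod_{k\le j<n}(1-\alpha_j)\kappa_j\le Be^{-\alpha([k,n))/B}.$$

Choose $N$ with $\alpha_j\le1/2$ for $j\ge N$. For $n\ge N$ we have $\prod_{I_n}(1-\alpha_j)\ge1/4$, so $\sum_{I_n}(\kappa_j-1)\le\prod_{I_n}\kappa_j\le4B$. Moreover,

$$s_n\le B^2e^{-\alpha([N,n))/B}s_N+B^2\sum_{N\le k<n}t_ke^{-\alpha((k,n))/B}.$$

Tile $[N,\infty)$ by consecutive intervals of the form $I_k$. Each has weight at least $1/2$, so summing a geometric series proves the claim. □

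## 2. Main results

For the convergence theorem we allow errors $\zeta_n\in H_1$ in (1.2).

**Algorithm I.**

*Step 1.* Fix $u,x_0\in H_1$, $\lambda>0$, $\{\alpha_n\}\subset(0,1)$ and $\{\rho_n\}\subset[0,\infty)$.

*Step 2.* Given $x_n$, let $d_n=\|v_n\|^2A^*v_n/\|A^*v_n\|^2$, with $d_n=0$ if $A^*v_n=0$. Compute

$$y_n=x_n-\omega_nd_n,\qquad p_n=\operatorname{prox}_{\lambda f}y_n,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)p_n+\zeta_n.$$

In place of (C3), consider the conditions

- (D1) $a_n\to0$,
- (D2) $\sup_nb_n<\infty$,
- (D3) $E_K=\{n:\chi_n<K\alpha_n\}$ is negligible for every $K>0$.

For sufficiency we also need one of the following:

- (R1) $\liminf_n(\rho_{n+1}+\dots+\rho_{n+L})>0$ for some $L\geq1$,
- (R2) $\liminf_n|4-\rho_n|>0$.

**Theorem 2.1.** *Let $\Omega\ne\emptyset$. Assume (C1), (C2), (D1)–(D3), and either (R1) or (R2). If $\sum_{j\in I_n}\|\zeta_j\|\to0$, then Algorithm I converges strongly to $z=P_\Omega u$.*

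*Proof.* Let $q\in\Omega$. Firm nonexpansiveness gives $\langle A^*v_n,x_n-q\rangle\ge\|v_n\|^2$. Hence $A^*v_n=0$ forces $v_n=0$, and in all cases

$$\langle d_n,x_n-q\rangle\ge\|d_n\|^2,\qquad\|v_n\|\le\|A\|\|d_n\|.$$

It follows that

$$\|p_n-q\|^2\le\|x_n-q\|^2-\omega_n(2-\omega_n)\|d_n\|^2-\|y_n-p_n\|^2\le\kappa_n^2\|x_n-q\|^2.\tag{2.1}$$

Thus $\|x_{n+1}-z\|\le(1-\alpha_n)\kappa_n\|x_n-z\|+\alpha_n\|u-z\|+\|\zeta_n\|$. By Lemma 1.1(ii), the sequences $x_n,d_n,y_n,p_n$ are bounded. Below, $M$ denotes a constant that may change from line to line. Put

$$\sigma_n=\omega_n|2-\omega_n|,\quad\Delta_n=\sigma_n\|d_n\|^2+\|y_n-p_n\|^2,\quad\pi_n=\alpha_n+\kappa_n-1+\|\zeta_n\|.$$

We have $\|x_{n+1}-p_n\|\le M\alpha_n+\|\zeta_n\|\to0$ and $\sigma_n-\omega_n(2-\omega_n)=2\omega_n(\kappa_n-1)$. So (2.1) gives $\Delta_n\le\|x_n-z\|^2-\|x_{n+1}-z\|^2+M\pi_n$, and therefore

$$\sum_{j\in I_n}(\Delta_j+\pi_j)\le M.\tag{2.2}$$

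Demiclosedness yields the following property.

(∗) If $d_n\to0$ and $y_n-p_n\to0$ along indices tending to infinity, then along those indices $x_{n+1}-x_n\to0$ and all weak cluster points of $x_n$ lie in $\Omega$.

Let $\varphi(x)=\langle u-z,x-z\rangle$, which is nonpositive on $\Omega$. By (2.1),

$$\|x_{n+1}-z\|^2\le(1-\alpha_n)^2\kappa_n^2\|x_n-z\|^2+2\alpha_n\varphi(x_{n+1})+M\|\zeta_n\|.$$

By Lemma 1.1(ii), it suffices to prove that $F=\{n:\varphi(x_{n+1})>\varepsilon\}$ is negligible for each $\varepsilon>0$.

*Case 1: (R1) holds.* There is $c\in(0,1]$ such that any $L$ consecutive large indices include one with $\omega_j\ge c$. For large $n$, let $k\le n<l$ be the nearest such indices, and put $S_n=\sum_{|j-n|\le L}\Delta_j$. We claim that $\chi_n\le MS_n$ for all large $n\in F$.

Otherwise $\chi_n>0$ and $S_n/\chi_n\to0$ along a subsequence of $F$. Then $S_n\to0$ along it, since $\chi_n$ is bounded. For $k<j<l$ we have $\omega_j^2\le\omega_j\le\sigma_j$, so $x_{j+1}-x_j\to0$. As $l-k\le L$, eventually $\varphi(x_j)>\varepsilon/2$ for $k<j\le l$. By (∗), there is $\delta>0$ such that eventually

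$$\|d_j\|^2+\|y_j-p_j\|^2\ge\delta\qquad(k\le j\le l).$$

Since $\sigma_j$ is bounded, $\sigma_j\le M\Delta_j$ for these $j$. Also $\sigma_j\ge c|2-\omega_j|$ for $j=k,l$. Hence $\chi_n\le MS_n$ along the subsequence, a contradiction.

The claim and (2.2) give $\alpha((F\setminus E_K)\cap I_n)\le M/K$ for large $n$. By (D3), and since $K$ is arbitrary, $F$ is negligible.

*Case 2: (R2) holds.* Now $\omega_j\le M\sigma_j$ for large $j$. Fix an integer $m\ge1$, and let $k^*$ be the first $j\ge k$ with $\|d_j\|\le1/m$. If $\|d_j\|>1/m$ on $[k,l)\subset I_k$, then (1.4) and (2.2) give $\alpha([k,l))\le\bar a_k(2+Mm^2)$. By (D1), $k^*$ therefore exists for large $k$, and $\alpha([k-1,k^*])\to0$.

Suppose that $\alpha(F\cap I_N)\ge\varepsilon'>0$ for infinitely many $N$. Cover $F\cap I_N$ from left to right by disjoint intervals $[k-1,k^*]$ with $k-1\in F\cap I_N$. All but the last lie in $I_N$, and their number tends to infinity along these $N$. By (2.2) and the pigeonhole principle, we find $m$ consecutive intervals $[k_i-1,k_i^*]$, $1\le i\le m$, such that

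$$k_1\ge m,\qquad\sum_{j=k_1-1}^{k_m^*}(\Delta_j+\pi_j)\le m^{-2}.$$

On $[k_i,k_i^*)$ we have $\omega_j\|d_j\|\le Mm\Delta_j$, so these terms sum to at most $M/m$.

Let $m\to\infty$ along a diagonal subsequence such that, for every $i$,

$$x_{k_i}\rightharpoonup q_i,\quad x_{k_i^*}\rightharpoonup q_i^*,\quad\|x_{k_i}-q_i\|\to r_i,\quad\|x_{k_i^*}-q_i^*\|\to r_i^*.$$

By (∗), $q_i^*\in\Omega$. Since $\Delta_{k_i-1}\to0$, demiclosedness gives $q_i\in\arg\min f$. For each fixed $q\in\arg\min f$,

$$\|x_{j+1}-q\|\le\|x_j-q\|+\omega_j\|d_j\|+M\pi_j,$$

and by (2.1) the middle term can be dropped if $q\in\Omega$. Sum this over $[k_i,k_i^*)$ with $q=q_i$, and over $[k_i^*,k_{i+1})$ with $q=q_i^*$. By (1.3),

$$(r_i^*)^2+\|q_i-q_i^*\|^2\le r_i^2,\qquad r_{i+1}\le r_i^*.$$

Thus $q_i-q_i^*\to0$. This contradicts $\varphi(q_i)\ge\varepsilon$ and $\varphi(q_i^*)\le0$. □

To prove necessity, we first design a sequence and then build a problem that generates it. Let $H$ be a Hilbert space, let $u\in H$, and let $f_0$ be a continuous convex function on $H$ minimized at $0$. Consider sequences

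$$x_{n+1}=\alpha_nu+(1-\alpha_n)\operatorname{prox}_{f_0}y_n.\tag{2.3}$$

At each time $n$ we either *pause*, meaning $y_n=x_n$, or *step along* a nonconstant continuous affine function $\psi$ with $\psi(x_n)>0$, meaning

$$y_n=x_n-\omega_n\frac{\psi(x_n)}{\|\nabla\psi\|^2}\nabla\psi.\tag{2.4}$$

Multiplying $\psi$ by a positive number does not change this step.

**Lemma 2.2.** *Let $\Psi_0,\Psi_1,\dots$ be families of such affine functions, all with $\psi(0)\le0$. Let the members of $\Psi_0$ have unit gradients, and let each $\Psi_j$, $j\ge1$, be finite and ordered. Suppose that every time $n$ in (2.3) is of one of these types:*

(a) *a step along $\psi\in\Psi_0$, where $\psi(x_n)\ge\|x_n\|/2$ and the other members of $\Psi_0$ are at most $\psi(x_n)/2$ at $x_n$;*

(b) *a step along the first member of some $\Psi_j$, $j\ge1$, that is largest in $\Psi_j$ at $x_n$, where all members of $\Psi_0,\dots,\Psi_{j-1}$ are nonpositive at $x_n$;*

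(c) *a pause, where all members of $\Psi_0$ are nonpositive at $x_n$.*

*Suppose also that each member of $\Psi_j$, $j\ge1$, is positive at $x_n$ for only finitely many $n$ of types (b) and (c). Then $\{x_n\}$ is the $H$-component of a sequence generated by (1.2) for a consistent problem on a space $H\oplus H'$.*

*Proof.* We first replace each pause by a step in two new coordinates. For $n\ge-1$, define $\theta_k^n$, $k\geq0$, by

$$\theta^n_k=0\ \ (k>n),\qquad\theta_k^n=1+\theta_{k+1}^n/(1-\alpha_k)\ \ (k\le n).$$

Then $\theta_{k+1}^n=(1-\alpha_k)(\theta_k^n-1)_+$. For each pause time $n$, put $\epsilon_n=2^{-n}/\theta_0^n$ and $\delta_n=1/(\theta_0^n+\omega_n)$. Add coordinates $(s_n,s_n')$ with anchor $0$ and initial value $\epsilon_n(\theta_0^n,\theta_0^{n-1})$. These values are square summable. On the enlarged space $H_1=H\oplus H'$, take $\lambda=1$ and

$$f=f_0+\sum_n\epsilon_n(|s_n|+|s_n'|),\qquad\mu_n=(\delta_ns_n-s_n')/8.$$

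Under soft thresholding and anchoring, the new pair equals $\epsilon_n(\theta_k^n,\theta_k^{n-1})$ at time $k$. So $\mu_n\le0$ at all times $k\ne n$, while at time $n$ its value is $\eta_n=\delta_n\epsilon_n/8>0$. A step along $\mu_n$ at time $n$ moves $(\epsilon_n,0)$ into $[0,\epsilon_n]^2$, which the proximity operator sends to $0$. Replacing the pause by this step therefore changes no iterate.

Next we rescale the functions. Multiply $\Psi_0$ by $1/4$. Each $\Psi_j$, $j\ge1$, is used only finitely often. Multiplying its $i$th member by $1-i\epsilon$, with $\epsilon>0$ small, makes the member used strictly largest in $\Psi_j$ at each of those times. Then multiply $\Psi_1,\Psi_2,\dots$ in turn by positive constants so small that:

- their gradients have norm at most $1/16$;
- when $\psi\in\Psi_j$ is used, the other members of $\Psi_j$ are at most $(1-\|\nabla\psi\|)\psi(x_n)$;
- when $\psi\in\Psi_i$ is used and $1\le i<j$, all members of $\Psi_j$ are at most $\psi(x_n)/2$;
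- at each pause time $n$, all members of $\Psi_j$ are at most $\eta_n/2$.

For each $j$ these are finitely many requirements. At a time of type (a), the function used is now at least $\|x_n\|/8$, and the members of $\Psi_j$, $j\geq1$, are at most $\|x_n\|/16$.

Let $\Psi$ consist of all the rescaled functions and all the $\mu_n$. Their gradients have norm at most $1/4$. At every iterate $x\in H_1$, the function $\psi$ used satisfies

$$\psi'(x)\le(1-\|\nabla\psi\|)\psi(x)\qquad(\psi'\in\Psi\setminus\{\psi\}).$$

Take $H_2=H_1\oplus\mathbb R$, $Ax=(x,0)$ and $g=\iota_Q$, where

$$Q=\{(x,t):\psi(x)\le t\text{ for all }\psi\in\Psi\}.$$

Then $0\in\Omega$. For $x$ and $\psi$ as above, put $w=\nabla\psi$ and $s=\psi(x)/(1+\|w\|^2)$. The projection of $Ax$ onto the half-space $\{\psi\le t\}$ is $(x-sw,s)$. It belongs to $Q$, because

$$\psi'(x-sw)\le s\big[(1-\|w\|)(1+\|w\|^2)+\|w\|/4\big]\le s.$$

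Hence $(I-P_Q)Ax=s(w,-1)$, and the self-adaptive step in (1.2) is exactly (2.4). □

The next lemma steers the sequence to a prescribed point.

**Lemma 2.3.** *Let $f_0=0$, $k\le l$ and $\sum_{k\le j<l}\omega_j+|2-\omega_l|\le s\le1/100$. Given $x_k$, let $\bar x_j$, $k\le j\le l$, be the iterates obtained by pausing, and put $\bar x=\bar x_l$. Suppose that $\|p\|\le\|\bar x\|$, $D=\|\bar x-p\|>0$, and $\|\bar x_j-\bar x\|\le D/100$ for all these $j$. Then there is an affine $\psi$ with gradient $(\bar x-p)/D$ such that stepping along $\psi$ at times $k,\dots,l$ gives $y_l=p$, and*

$$\|x_j-\bar x\|\le0.03D,\qquad\psi(x_j)\ge0.45D,\qquad2\psi(0)\le\|p\|-(1-8s)\|\bar x\|.\tag{2.5}$$

*Proof.* Put $w=(\bar x-p)/D$ and $\psi=\langle w,\cdot-\bar x\rangle+\Lambda D$ with $\Lambda\in[0,1]$. For the moment, apply (2.4) regardless of the sign of $\psi$. Then $x_j=\bar x_j-\Theta_jDw$, where

$$\Theta_k=0,\qquad\Theta_{j+1}=(1-\alpha_j)\big(\Theta_j+\omega_j\psi(x_j)/D\big).$$

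By induction, $|\psi(x_j)|\le2D$ and $|\Theta_j|\le2\sum_{k\le i<j}\omega_i\le2s$. Moreover,

$$y_l=\bar x-[\Theta_l+\omega_l(\Lambda-\Theta_l)]Dw.$$

The bracket is continuous in $\Lambda$ and differs from $2\Lambda$ by at most $4s$. It thus equals $1$ for some $\Lambda$ with $|2\Lambda-1|\le4s$. This gives $y_l=p$ and the first two estimates. The third follows from

$$2D\psi(0)=\|p\|^2-\|\bar x\|^2+(2\Lambda-1)D^2$$

and $D\le\|p\|+\|\bar x\|\le2\|\bar x\|$. □

**Theorem 2.4.** *Every admissible pair satisfies (C1), (C2) and (D1)–(D3).*

*Proof.* **Step 1: (C1), (C2) and (D1).** On $\mathbb R^2$ take $A(s,t)=s$, $f=\iota_{\{s\ge0\}}$, $g=\iota_{\{0\}}$, $u=(1,0)$ and $x_0=(1,1)$. Then $P_\Omega u=0$ and $x_n=(a_n,\prod_{j<n}(1-\alpha_j))$. Convergence gives (D1), hence (C1) because $\alpha_n\le a_{n+1}$, and then (C2).

**Step 2: (D2).** Suppose that $\{b_n\}$ is unbounded. Fix $c\in(0,1/2]$ and an index $N$, and put $\vartheta=(1+c^2)/(1-c^2)$. Define

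$$B_N=1,\qquad B_{n+1}=\alpha_n+(1-\alpha_n)\big(1+(\kappa_n-1)/\vartheta\big)B_n.$$

Then $B_{N'}>1/(4c^2)$ for some $N'>N$. Otherwise, since $1/\vartheta\ge1-2c^2$, the bounded sequence $Z_n=2B_n-1$ would satisfy $Z_{n+1}\ge\alpha_n+(1-\alpha_n)\kappa_nZ_n$. This gives $Z_n\ge b_n/b_N$, which is impossible.

On $\mathbb R^2$ take $u=x_0=(1,0)$ and $f_0=\delta\|\cdot\|$, with $0<\delta\leq1$. Consider the four functions

$$\pm\vartheta t-\delta,\qquad\pm t+cs-\delta$$

of $(s,t)$. If $N\le n<N'$, $\omega_n>2$ and one of them is positive at $x_n$, step along the first largest one. Otherwise pause.

Let $V(s,t)=|t|+cs$. For $\delta=0$ and $\omega_n>2$, formula (2.4) with a largest function sends $x=(s,t)$ to a point $y$ with

$$V(y)\ge\frac{\omega_n}{\vartheta}\max\{\vartheta|t|,V(x)\}-|t|+cs\ge\Big(1+\frac{\kappa_n-1}{\vartheta}\Big)V(x).$$

Indeed, for the first two functions, $y=(s,(1-\omega_n)t)$. For the other two, $y=(s-ch,t\mp h)$ with $h=\omega_nV(x)/(1+c^2)$, and $|t\mp h|\ge h-|t|$.

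Restoring $\delta$ changes $y$ by at most $\omega_n\delta$, and the proximity operator moves it by at most $\delta$. Since $V$ is $2$-Lipschitz, for $N\le n<N'$ we get

$$V(x_{n+1})\ge c\alpha_n+(1-\alpha_n)\big(1+(\kappa_n-1)/\vartheta\big)V(x_n)-2(\omega_n+1)\delta.$$

Also $V(x_N)\ge c-2N\delta$. For small $\delta$, comparison with $cB_n$ gives $V(x_{N'})>1/(4c)$, so $\|x_{N'}\|>1/(8c)$. Afterwards $\|x_{n+1}\|\le\alpha_n+(\|x_n\|-\delta)_+$. Hence $x_n\to0$, and the four functions are negative from some time $N''>N'$ on.

Carry this out for $m=1,2,\dots$, with $c=2^{-m}$ and $N_{m+1}>N_m''$. In the $m$th copy, multiply the anchor, the iterates and $\delta$ by $2^{-m}$. Form the Hilbert sum of the copies, adding their functions $f_0$. Lemma 2.2 applies with $\Psi_0=\emptyset$ and with $\Psi_m$ the four functions of the $m$th copy. Every coordinate tends to $0$, yet $\|x_{N_m'}\|>1/8$ for all $m$. This contradicts admissibility.

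**Step 3: (D3).** Suppose that $E_K$ is not negligible. We construct a sequence (2.3), with $f_0=0$, in which pairs of reflections repeatedly enlarge the iterate. Passing mass along an orthonormal sequence, as we do here, is a device familiar from Hundal's example [7].

*Blocks.* Each large $n\in E_K$ lies in an interval $[k,l)$, called a block, with

$$|2-\omega_k|+\sum_{k<j<l}\omega_j+|2-\omega_l|\le K\alpha_n\le Kt,\qquad t=\alpha([k,l)).\tag{2.6}$$

By (1.4), (C2) and (D1), $\sum\omega_j=\infty$. So $k\to\infty$ as $n\to\infty$, and then (1.4) gives $t\to0$. Distinct blocks are disjoint, since $k$ and $l$ are consecutive indices with $\omega_j>1$. Hence there is $\varepsilon>0$ such that, for infinitely many $N$, the blocks contained in $I_N$ have total weight at least $\varepsilon$.

*Rest points.* Let $H=\mathbb R^2\oplus\ell^2$, let $\Pi$ be the projection onto $\mathbb R^2$, and let $e_0,e_1,\dots$ be the standard basis of $\ell^2$. Take $u=(1,0)\in\mathbb R^2$. Starting from $\gamma_0=1/10$, we shall choose $\gamma_m\downarrow0$. Put

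$$c_m=\gamma_m(1,2),\qquad W_m(x)=\langle u-c_m,x-c_m\rangle.$$

Then $W_m(0)<0$ and $\|u-c_m\|\le1$. An application of Lemma 2.3 will be called a *transfer*. A *rest point of level $m$* is an iterate

$$x=c_m+\tau(u-c_m)+re_i,\qquad|\tau|\le\gamma_m/10,\quad r\ge0,$$

where $i$ is the number of transfers completed so far. Such a point has $2.1\gamma_m\le\|\Pi x\|\le3\gamma_m$, and $W_m(x)$ has the sign of $\tau$. A step along $W_m$ multiplies $\tau$ by $1-\omega_n$. Anchoring replaces $(\tau,r)$ by $(\alpha_n+(1-\alpha_n)\tau,(1-\alpha_n)r)$.

To *hold* means to step along $W_m$ when $\tau>0$ and to pause otherwise. Let $\bar\omega=\sup_n\omega_n$, which is finite by Step 2. If holding starts with $\tau\le0$, induction gives

$$\min\{\tau_k+\alpha([k,n)),-\bar\omega\bar a_k\}\le\tau_n\le a_n\tag{2.7}$$

for all times $k\le n$ in the holding period.

Choose $N_0$ with $(1+\bar\omega)\bar a_{N_0}\le\gamma_0/10$. Take $x_0=c_0+\tau_0(u-c_0)$ with $\tau_0\le0$ such that pausing until $N_0$ leads to $c_0$. Then start holding at level $0$.

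*Stage $m\ge1$.* Suppose that we are holding at level $m-1$. Choose $0<\gamma_m\le10^{-4}\gamma_{m-1}$ so that $3\gamma_m<-\psi(0)$ for $\psi=W_0,\dots,W_{m-1}$ and for all earlier transfer functions. We check below that transfer functions are negative at $0$. Put $\theta=\gamma_m/100$, and take one of the above $N$ sufficiently large. The symbol $o(1)$ refers to $N\to\infty$ with $m$ fixed.

Group the blocks $[k,l)\subset I_N$ by the integer part of $\alpha([N,k))/\theta$. Keep the heaviest residue class of groups modulo $10$. Then keep the heavier of the two families of alternate blocks. The remaining blocks have total weight at least $\varepsilon/20$, and their intervals $[k,l]$ are disjoint. Each group spans weight at most $\theta+o(1)$, and successive groups are separated by weight at least $9\theta-o(1)$.

Treat each group, with first block $[k,l)$, as follows.

1. Hold until the last $n$ with $\alpha([n,k))\ge3\theta$. By (2.7), $\tau_n=o(1)$.
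2. Pause until $k$, so that $\tau_k=1-e^{-3\theta}+o(1)$. At time $k$, step along the function $W$ of the current level. Since $\omega_k=2+o(1)$, this gives $\tau_{k+1}\in(-3\theta,-2.9\theta)$.
3. Pause through the right endpoint of the group's last block, except for the transfers described below, whose targets keep the value of $\tau$. Thus $\tau\in(-3\theta,-\theta)$ at all these rest points.
4. Resume holding. Before the next group this lasts for weight at least $6\theta-o(1)$, so (2.7) again justifies item 1.

For large $N$, (2.7) also keeps $|\tau|\le\gamma_m/10$ while holding at level $m$.

*Transfers.* In each transfer we take $s=Kt=o(1)$ from (2.6).

At the endpoint $l$ of the stage's first block, make a one-step *level change* with target

$$c_m+\tau(u-c_m)+\gamma_{m-1}e_{i+1}.$$

By (2.5), its function satisfies

$$\psi(0)\le-\gamma_{m-1}/2,\qquad\psi(x_l)\ge0.9\gamma_{m-1}.\tag{2.8}$$

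The later transfers of the stage only increase the value of $r$ at rest points, and the anchoring factors have product at least $e^{-1}-o(1)>1/3$. So $r\ge\gamma_{m-1}/3$ until the last group ends.

Now let $[k,l)$ be a block that is not first in its group. Write $x_k=\Pi x_k+re_i$ and $R=\|x_k\|$. Put $R_0=1/(20(17K+1))$. If $R\ge R_0$, just pause. Otherwise define the unit vector

$$v=\tfrac18(1,-1)+\sqrt{31/32}\,e_{i+1}$$

and make two transfers:

- a *departure* at time $k$, with target $(1-9s)Rv$;
- a *return* at times $k+1,\dots,l$, with target $p=\Pi x_k+(r+t/20)e_{i+2}$.

The departure function is negative at $0$ by (2.5). For the return,

$$\bar x=\bar tu+(1-\bar t)(1-9s)Rv,\qquad\bar t=1-\prod_{k\le j<l}(1-\alpha_j)\in[t-t^2,t].$$

Since $\|\bar x\|\ge\langle\bar x,v\rangle$ and $\langle u,v\rangle=1/8$, for small $t$ we have

$$(1-8s)\|\bar x\|\ge R+t/10-(17K+1)tR>R+t/20\ge\|p\|.$$

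The drift under pausing is $O(t)=o(R)$. So Lemma 2.3 applies, and the return function is also negative at $0$.

Because $\|\Pi x_k\|\le9\cdot10^{-4}R$, both transfers have $D/R$ within $0.01$ of $\sqrt2$. Their gradients are within $0.01$ of

$$(e_i-v)/\sqrt2\quad\text{and}\quad(v-e_{i+2})/\sqrt2,\tag{2.9}$$

respectively. In particular, $\|\Pi\nabla\psi\|\le1/7$ for both.

*Divergence.* Just after the level change, $\|x_n\|\le2\gamma_{m-1}$. The first blocks of the groups have total weight $o(1)$, since there are at most $1+1/\theta$ groups. So in stage $m$ either some $\|x_k\|\ge R_0$, or $r$ reaches at least $(\varepsilon/20-o(1))/60\ge\varepsilon/1500$. Consequently

$$\liminf_n\|x_n\|=0<\limsup_n\|x_n\|.$$

*Hypotheses of Lemma 2.2.* Let $\Psi_0$ consist of all return functions. Let $\Gamma_m$ consist of the departure functions of stage $m$ and the function changing level $m$ to $m+1$. List the remaining families as $\{W_0\},\Gamma_0,\{W_1\},\Gamma_1,\dots$.

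The gradient of the $i$th transfer lies in $\mathbb R^2\oplus\operatorname{span}\{e_{i-1},e_i\}$ and has nonpositive $e_i$-coefficient. Hence, at a rest point, every transfer function other than the next one to be used satisfies

$$\psi(x)\le\psi(0)+\langle\Pi\nabla\psi,\Pi x\rangle.\tag{2.10}$$

At a rest point the next transfer is never a return, and $\Pi x/\gamma_m$ is within $0.1$ of $(1,2)$. By (2.9) and (2.10), all return functions are negative there. They are also negative before time $N_0$, where $\tau\le0$, since their gradients have negative inner product with $c_0$ and positive inner product with $u-c_0$.

During a return, (2.5) gives $\psi(x_j)\ge\|x_j\|/2$. The other return functions involve different basis vectors, so they are at most $\|x_j\|/7$. These times are therefore of type (a).

At a rest point of level $m$, the function $W_j$ and all members of $\Gamma_j$ are negative for $j<m$. This follows from the choice of $\gamma_m$, (2.8) and (2.10). It gives the finiteness hypothesis, and shows that steps along $W_m$ are of type (b).

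Members of $\Gamma_m$ are used only when $W_m<0$. At a departure, the function used is at least $R/2$, while the others in $\Gamma_m$ are at most $\|\Pi x_k\|<R/2$. At the change from level $m$, the function used is at least $0.9\gamma_m$, while the others are at most $3\gamma_m/7$. These steps are also of type (b), and all pauses are of type (c).

Lemma 2.2 now gives a consistent problem on which (1.2) does not converge strongly, a contradiction. □

Theorems 2.1 and 2.4 combine as follows.

**Corollary 2.5.** *If (R1) or (R2) holds, then a pair is admissible if and only if it satisfies (C1), (C2) and (D1)–(D3).*

The exact replacement for (C3) needs no side condition.

**Theorem 2.6.** *A sequence $\{\rho_n\}\subset[0,\infty)$ forms an admissible pair with every $\{\alpha_n\}\subset(0,1)$ satisfying (C1) and (C2) if and only if*

(i) $\liminf_n(\rho_{n+1}+\dots+\rho_{n+L})>0$ *for some* $L\geq1$,

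(ii) $\sum_n(\rho_n-4)_+<\infty$, *and*

(iii) $\liminf_n\chi_n>0$.

*Proof.* Assume (i)–(iii), (C1) and (C2). Condition (i) is (R1). It gives $a_{n+L}\le qa_n+\alpha([n,n+L))$ for some $q<1$ and all large $n$, so (D1) holds. By (ii), $b_n\le\prod_j\kappa_j<\infty$. By (iii), every $E_K$ is finite. Thus Theorem 2.1 applies.

Conversely, if one of the conditions fails, we choose $\{\alpha_n\}$ satisfying (C1) and (C2) but violating a condition of Theorem 2.4.

If (i) fails, take successive disjoint intervals $J_m$, $m\ge1$, with $m+1$ elements and $\sum_{J_m}\rho_j\le1$. Put $\alpha_n=1/(m+1)$ on $J_m$ and $\alpha_n=2^{-n-1}$ elsewhere. Then (1.4) rules out (D1).

If (ii) fails, the numbers $s_n=\min\{1,\log\kappa_n\}$ have infinite sum. Put

$$\alpha_n=2^{-n-2}+s_n/(2+s_0+\dots+s_n).$$

Then (C1) holds, and (C2) follows from the Abel–Dini theorem. However, $b_n\ge\prod_{j<n}(1-\alpha_j)\kappa_j\to\infty$.

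If (iii) fails, choose $n_1<n_2<\cdots$ with $\chi_{n_m}<1/(m+1)$. Put $\alpha_{n_m}=1/(m+1)$ and $\alpha_n=2^{-n-1}$ elsewhere. Then $\alpha(E_1\cap I_n)\to1$, so (D3) fails. □

*Remark 2.7.* The scope of these results is as follows.

1. Condition (C3) implies (i)–(iii), so Theorem 2.6 contains [13, Theorem 2.1]. Taking $f=\iota_C$ and $g=\iota_Q$ in Theorem 2.1 likewise extends [13, Corollary 2.2].
2. The error condition in Theorem 2.1 covers summable errors and the criterion $\|\zeta_n\|=o(\alpha_n)$ of [2]. The counterexamples use no errors and have $A^*v_n\ne0$ for all $n$.
3. The counterexamples for (D2) and (D3) are infinite-dimensional and use a function $f$ that is not an indicator. We do not claim that these two conditions are necessary for smaller classes of problems.
4. We do not characterize the individual admissible pairs for which both (R1) and (R2) fail. Example 3.3 shows that they require a further condition.

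## 3. Examples

In the first two examples, $\alpha_n=1/(n+2)$. The negligible sets are then those of natural density zero, and

$$b_n=\frac1{n+1}\sum_{k=0}^n\prod_{k\le j<n}\kappa_j.\tag{3.1}$$

*Example 3.1.* Let $p>0$. For $\rho_n=(n+1)^{-p}$, condition (D1) holds exactly when $p<1$. For $\rho_n=4-(n+1)^{-p}$ we have $\chi_n\asymp n^{-p}$, so (D3) holds exactly when $p<1$. Both choices are therefore admissible if and only if $p<1$.

The pattern $2,4,2,4,\dots$ satisfies Theorem 2.6. In contrast, any periodic pattern with two consecutive $4$'s has $\chi_n=0$ on a set of positive density, so it is not admissible.

*Example 3.2.* Let $\rho_n=2$ for even $n$ and $\rho_n=4+c/n$ for odd $n$, where $c\ge0$. For $k\geq1$, the products in (3.1) are comparable to $(n/k)^{c/4}$. The pair is thus admissible if and only if $c<4$.

Next let $\rho_n=\rho\ge4$ when $n$ is a power of $2$, and $\rho_n=2$ otherwise. The exponent becomes $\log_2(\rho/2-1)$, and the pair is admissible if and only if $\rho<6$.

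*Example 3.3.* Let $\rho_{k^2}=4-k^{-3/2}$ for $k\ge1$, and let $\rho_n=0$ otherwise. Put $\alpha_n=1/(n+2)$ when $\lfloor\sqrt n\rfloor$ is even, and $\alpha_n=2^{-n-1}$ otherwise. Then $a_n=O(n^{-1/2})$, $b_n=1$ and $\chi_n\ge n^{-3/4}$, so all the conditions of Theorem 2.4 hold.

On $\mathbb R$ take $A=I$, $f=0$, $g=\iota_{\{0\}}$ and $u=x_0=1$. For odd $k$,

$$x_{(k+2)^2}=t_k+(1-t_k)x_{k^2}+O(k^{-3/2}),\qquad t_k\sim2/k.$$

Hence $x_{k^2}\to1$ along odd $k$, although $\Omega=\{0\}$. So the assumption "(R1) or (R2)" cannot simply be deleted from Corollary 2.5.
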